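# Cooling the Most Probable Sentence Problem: A Varentropy Inequality and a Square-Root Dependence on Entropy under Smooth Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy offers a way to distinguish the easy inputs of an intractable problem from the hard ones. For the Most Probable Sentence problem for pCFGs, known entropy-based searches take time proportional to $e^H$, where $H$ is the min-entropy of the tags given the sentence. We show that the exponent falls to roughly $\sqrt H$ when the lexical scores are random and *smooth*, meaning that their joint log-density is $\phi$-Lipschitz. For every grammar, an exact algorithm then runs in time $N^{O(1)}\exp(O(\sqrt{\phi H}\log^{5/4}N))$ with probability at least $1-1/N$, where $N$ is the size of the parse chart. Under the randomized Exponential Time Hypothesis, with the grammar part of the input, an exponent of order $\sqrt{H\log N}$ is necessary. The upper bound follows from an inequality that holds for every distribution on binary strings tilted by smooth scores: at low temperature, and up to explicit error terms, the expected variance of the surprisal is at least the expected entropy. Smoothness holds for sentences drawn from grammars with suitable continuous emissions. It does not hold for an unperturbed, fixed finite vocabulary.

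## 1 Introduction

Many decoding problems in natural language processing are NP-hard, and many of them are solved every day. Corlett and Penn (2021) proposed to explain this by measuring an input by its entropy as well as its length. Their test case was the Most Probable Sentence (MPS) problem, which asks for the most probable tag sequence after all parse trees have been summed out. They showed that if the best tag sequence has conditional probability $e^{-H}$, then an $A^*$ search finds it in $O(n^4e^H)$ time for a sentence of $n$ words.

This leaves open how much the entropy really costs. In the worst case, an exponent linear in $H$ is unavoidable under the Exponential Time Hypothesis (ETH). The hard instances, however, contain a vast number of tag sequences whose probabilities are tied or nearly tied. A high entropy only says that many sequences are plausible. It does not say that many are close to the best.

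In this paper we prove that these two numbers are far apart whenever the lexical scores have a smooth distribution. With high probability, only $\exp(\tilde O(\sqrt H))$ tag sequences come within a constant factor of the optimum, where $\tilde O$ hides the smoothness parameter and logarithmic factors. Here $H$ is the entropy of the instance actually presented, which may be far smaller than its length. We turn this into an exact algorithm, and show under the randomized ETH that the square root cannot be improved.

The reason has nothing to do with grammars. Raising a distribution to a power $\beta$ and renormalizing, or *cooling* it, lowers its entropy at a rate given by the variance of its surprisal, or *varentropy*. In general the varentropy can be zero while the entropy is large, as it is for a uniform distribution. We show that smooth scores rule this out. For large $\beta$, the expected varentropy is essentially at least the expected entropy, so the entropy decays at least as fast as $1/\beta$.

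We state the problem and the main bound in Section 3. Section 4 gives a search whose cost depends on numbers of near-ties. Section 5 proves the varentropy inequality, and Section 6 uses it to count the near-ties. In Section 7 we draw sentences from the grammar and prove the lower bound. Section 8 treats other models.

## 2 Previous Work

Sima'an (2002) proved that MPS is NP-complete, and Conaty et al. (2017) proved strong inapproximability results for the related MAP problem in sum-product networks. The positive results closest to ours depend on the probability of the optimum. De la Higuera and Oncina (2013) search for probable strings in time polynomial in the inverse of that probability. Corlett and Penn (2021) obtain a linear dependence for MPS and relate it to the conditional entropy of the parse tree. They also use a second moment of the surprisal, but only to control deviations from the mean. More recently, Shorvon et al. (2026) give sampling-based certificates for MAP inference that again depend on the probability of the mode.

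Smoothed analysis (Spielman and Teng, 2004) is the other main approach. For binary optimization it rests on isolation: random linear scores separate the best solution from the second best by a gap that is inversely polynomial in the dimension (Mulmuley et al., 1987; Beier and Vöcking, 2006). Borst et al. (2020), in analyzing branch-and-bound, bound the number of solutions within $\Delta$ of the optimum of a *separable* random objective by roughly $e^{2\sqrt{2n\Delta}}$. These bounds are stated in terms of the number of variables. What we need is a bound in terms of entropy that allows arbitrary interactions. Section 6 shows that the customary assumption of bounded densities cannot give one.

The linear decay of entropy with temperature is familiar from the physics of glasses. Anderson et al. (1972) derive it for independent two-level systems whose energy gaps have a flat density. Our inequality says that, in a smooth random field, interactions cannot make the decay appreciably slower. Varentropy has well-known upper bounds, for example for log-concave densities (Fradelizi et al., 2016). We do not know of an earlier lower bound of the kind proved here.

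Our search uses two existing ideas: the balanced decomposition of Valiant et al. (1983), and the practice of passing candidate assignments up a circuit (Conaty et al., 2017; Mei et al., 2018). The lower bound uses fingerprinting in a one-way automaton, in the manner of Condon (1993).

## 3 Tagging with Smooth Scores

We use the problem in the form studied by Corlett and Penn.

**Most Probable Sentence Problem (MPS)**

*Instance:* A pCFG $G$ and a string $s$ of $n\ge2$ words with $p_G(s)>0$.

*Question:* Which tag sequence $\sigma$ maximizes $p_G(\sigma,s)$, the total probability of the trees with pre-terminals $\sigma$ and yield $s$?

We take $G$ to be binary. Its rules have the form $A\to BC$, where $B$ and $C$ are nonterminals or tags, and a tag $a$ emits a word $w$ with weight $\mathrm{em}(w|a)$. Any grammar without empty rules can be put in this form, with polynomial growth, without changing $p_G(\sigma,s)$. Weights need not be normalized, and emission weights may be densities.

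Let $N\ge2$ bound the number of nodes in the parse chart, the number of its edges, and the number of position–tag pairs. We may take $N=O(|G|n^3)$. Logarithms are natural, and running times count arithmetic operations and comparisons. The min-entropy of the instance is

$$H=\log\frac{p_G(s)}{\max_\sigma p_G(\sigma,s)}.$$

Thus $e^H$ is the ratio that Corlett and Penn call $R_G(s)$.

For each position $i$, fix the set of admissible tags, those with nonzero emission weight, and choose one of them as a reference $a_i$. Each other admissible tag $a$ has the *score*

$$g_{i,a}=\log\frac{\mathrm{em}(s_i|a)}{\mathrm{em}(s_i|a_i)}.$$

In "They can fish," for example, "fish" might contribute one score, the log-odds of the verb reading against the noun reading. A word with only one tag contributes none. The scores form a vector $g\in\mathbb R^m$ with $m\le N$. We assume $m\ge1$, since the problem is otherwise trivial.

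We call a random vector $g$ **$\phi$-smooth** if it has a positive density $D$ such that

$$|\log D(g)-\log D(g')|\le\phi\,\|g-g'\|_1\quad\text{for all }g,g'.$$

The coordinates need not be independent. Products and mixtures of $\phi$-smooth distributions are $\phi$-smooth. For example, we obtain $\phi$-smooth scores by adding independent Laplace noise of scale $1/\phi$ to the logarithm of each token's emission weights. If no ambiguous word is repeated in $s$, it suffices to perturb the lexicon once. Section 7 shows that smoothness can also come from the grammar's own emissions, with no perturbation at all.

**Theorem 3.1** *There is a deterministic algorithm that solves every instance of MPS exactly and has the following property. Fix any grammar, sentence length and sets of admissible tags, and let the scores be $\phi$-smooth, with $\phi\ge1$. Then, with probability at least $1-1/N$, the algorithm runs in time*

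$$N^{O(1)}\exp\!\big(O(\sqrt{\phi H}\,\log^{5/4}N)\big),$$

*where $H$ is the min-entropy of the instance drawn. The implied constants are absolute, and the algorithm is given neither $\phi$ nor $H$.*

**Proof of Theorem 3.1:** Alternate the steps of the search in Section 4 with those of the $A^*$ search of Corlett and Penn. If $H\ge\log^2N$, the bound follows from Lemmata 4.2 and 6.4, proved below. Otherwise $H\le\sqrt H\log N$, and the $A^*$ search meets the bound by finishing in time $N^{O(1)}e^H$. ■

## 4 An Exact Search Algorithm

Each node $u$ of the chart has a *scope*, the nonempty set of positions that it covers. We write $|u|$ for its size. A node of size one is a tag at a position. Every other node has weighted edges $u\to u'u''$, where the scopes of $u'$ and $u''$ partition that of $u$.

We use two kinds of *item*. A node $u$ is an item, and $P_u(\sigma)$ is the total weight of its derivations with tags $\sigma$, emissions included. A pair $u{:}v$, with the scope of $v$ inside that of $u$, is also an item. Its scope is the difference of the two scopes, and $P_{u:v}(\sigma)$ is the total weight of the derivations from $u$ with tags $\sigma$ in which $v$ occurs and is left unexpanded. If the difference is empty, this weight is $1$ for $u=v$ and $0$ otherwise, and we treat it as a constant.

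There are at most $2N^2$ items. For an item $I$, put

$$W_I=\sum_\sigma P_I(\sigma),\qquad M_I=\max_\sigma P_I(\sigma).$$

The inside algorithm computes $W_I$, or any one value $P_I(\sigma)$, in $O(N)$ time. We discard items with $W_I=0$.

**Lemma 4.1** *If $I$ has size $k\ge2$, then $P_I$ is a sum of at most $N^2$ terms of the form $\theta\prod_jP_{I_j}$, with $\theta\ge0$. Each term has at most five factors. Their scopes partition that of $I$, and each has size at most $k/2$. The terms can be listed in polynomial time.*

**Proof:** Suppose that $I=u$. In any derivation, the nodes of size greater than $k/2$ form a path from $u$. The last of them, $w$, is not a leaf, and it uses an edge $w\to w'w''$ with $|w'|,|w''|\le k/2$. Grouping the derivations by this edge, whose weight we call $\theta$, gives

$$P_u=\sum\theta\,P_{u:w}P_{w'}P_{w''}.\tag{1}$$

Suppose that $I=u{:}v$. The path from $u$ to $v$ has exactly one edge $w\to w'w''$, with $w'$ denoting the child on the path, such that $|w|-|v|>k/2\ge|w'|-|v|$. Hence

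$$P_{u:v}=\sum\theta\,P_{u:w}P_{w':v}P_{w''}.$$

The first two factors have size at most $k/2$, and $|w''|\le k$. If $|w''|\ge2$, expand $P_{w''}$ by (1). Each of the two sums has at most $N$ terms. ■

The search proceeds in rounds $h=0,1,2,\dots$. In round $h$, define

$$\Delta_I=2\lfloor\log_2(n/|I|)\rfloor\log N,\qquad B_I=\max(M_I,\,2^{-h}W_I),$$

$$\mathcal L_I=\{\sigma:P_I(\sigma)\ge e^{-\Delta_I}B_I\}.$$

We compute these lists in order of increasing size. For an item of size one, every tag is a *candidate*. For a larger item, the candidates are obtained by taking a term from Lemma 4.1 and joining one member of each factor's list. We evaluate all candidates and apply the test that defines $\mathcal L_I$, using the best candidate value in place of $M_I$. We stop when the list at the root is nonempty, and return one of its members.

**Lemma 4.2** *The search computes every $\mathcal L_I$ correctly and returns an optimal tag sequence in round $\lceil H/\log2\rceil$. If no list has more than $K$ members, it takes time $N^{O(1)}K^5$.*

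**Proof:** We first show, by induction on size, that every $\sigma\in\mathcal L_I$ is a candidate. Let $\sigma_j$ denote the restriction of $\sigma$ to a factor $I_j$. Some term satisfies

$$\theta\prod_jP_{I_j}(\sigma_j)\ge N^{-2}P_I(\sigma)\ge N^{-2}e^{-\Delta_I}B_I.$$

Fix $j$ and vary only $\sigma_j$ in this term. Maximizing gives a lower bound on $M_I$, and summing gives a lower bound on $W_I$. Together these show that

$$B_I\ge\theta B_{I_j}\prod_{l\ne j}P_{I_l}(\sigma_l).$$

Therefore $P_{I_j}(\sigma_j)\ge N^{-2}e^{-\Delta_I}B_{I_j}\ge e^{-\Delta_{I_j}}B_{I_j}$, because $|I_j|\le|I|/2$. So $\sigma_j\in\mathcal L_{I_j}$ for every $j$, and $\sigma$ is a candidate.

If $\mathcal L_I$ is nonempty, it contains a maximizer. The best candidate value is then $M_I$, and the test is exact. If it is empty, then $M_I<e^{-\Delta_I}2^{-h}W_I$, and no candidate passes.

At the root $\Delta_I=0$. The root list is therefore nonempty exactly when $2^h\ge e^H$, and it then consists of the optimal sequences. There are at most $2^m$ tag sequences, so there are at most $m+1$ rounds. In each round, an item of size at least two has at most $N^2K^5$ candidates. ■

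It remains to bound $K$.

## 5 Entropy and Varentropy

In this section and most of the next, we can forget the grammar. Let $\mathcal X\subseteq\{0,1\}^m$ be nonempty, let $f:\mathcal X\to\mathbb R$ be arbitrary, and put

$$F(x)=f(x)+g\cdot x,\qquad \mu_\beta(x)=\frac{e^{\beta F(x)}}{\sum_{x'\in\mathcal X}e^{\beta F(x')}}.$$

Every item has this form. We encode an assignment by the indicator vector of its non-reference tags, and let $\mathcal X$ contain the assignments of positive weight. Then $\mu_1=P_I/W_I$ for an $f$ that does not depend on $g$.

Write $\mathrm{Ent}$ for Shannon entropy, and define

$$S(\beta)=\mathbb E_g\,\mathrm{Ent}(\mu_\beta),\qquad V(\beta)=\mathbb E_g\,\mathrm{Var}_{X\sim\mu_\beta}\big(\log\mu_\beta(X)\big).$$

**Theorem 5.1** *There are absolute constants $C,c>0$ such that, for every $\mathcal X$ and $f$, every $\phi$-smooth $g$, and every $\beta>0$,*

$$V(\beta)\ \ge\ \Big(1-\frac{C\phi}{\beta}\Big)S(\beta)-2m\,e^{-c\beta^2/\phi^2}.$$

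The leading coefficient $1$ is what produces the square root in Theorem 3.1, so we must not lose a constant factor. We will reduce the theorem to an inequality in one variable.

Let $\ell(y)=1/(1+e^{-y})$. A coin with log-odds $y$ has variance $\ell'(y)=\ell(y)\ell(-y)$. Write $\eta(y)$ for its entropy, and set

$$J(y)=\frac{\eta(y)}{\ell'(y)},\qquad w_\tau(y)=\ell(y)\,\ell(\tau-y).$$

**Lemma 5.2** *We have $1\le J(y)\le3+|y|$. If $Y$ has density proportional to $w_\tau$, for any real $\tau$, then $\mathrm{Var}(Y)\ge\mathbb EJ(Y)$.*

**Proof:** We have $J(y)=j(y)+j(-y)$, where $j(y)=(1+e^{-y})\log(1+e^y)$. The derivative

$$j'(y)=1-e^{-y}\log(1+e^y)$$

increases from $0$ to $1$. So $J$ is even and convex, $|J'|\le1$, and $\int J''=2$. Since $J(0)=4\log2$, the first claim follows.

Let $L$ have the logistic density $\ell'$. Since $\eta'(y)=-y\ell'(y)$, integration by parts gives

$$\mathbb EJ(L)=\int\eta(y)\,dy=\int y^2\ell'(y)\,dy=\mathrm{Var}(L).\tag{2}$$

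The function $\Phi(a)=\mathbb EJ(L+a)$ is even. Because $\ell'\le1/4$,

$$\Phi''(a)=\int J''(y)\,\ell'(y-a)\,dy\le\tfrac12.$$

Hence $\Phi(a)\le\mathrm{Var}(L)+a^2/4$.

The identity $\ell(y)-\ell(y-\tau)=(1-e^{-\tau})w_\tau(y)$ shows that $Y$ is distributed as $L+U$, where $U$ is independent of $L$ and uniform between $0$ and $\tau$. For $\tau=0$ the same holds with $U=0$. Therefore

$$\mathbb EJ(Y)\le\mathrm{Var}(L)+\tfrac14\mathbb EU^2=\mathrm{Var}(L)+\frac{\tau^2}{12}=\mathrm{Var}(Y).\qquad■$$

Lemma 5.2 corresponds to a perfectly flat score density. We next allow the density to vary slowly.

**Lemma 5.3** *There is an absolute constant $C$ with the following property. Suppose that $\log\rho$ is $\varepsilon$-Lipschitz, that $C\varepsilon\le1$, and that $|\tau|\le1/(3000\varepsilon^2)$. If $Y$ has density proportional to $\rho\,w_\tau$, then*

$$\mathrm{Var}(Y)\ge(1-C\varepsilon)\,\mathbb EJ(Y).$$

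**Proof:** Reflecting $y$ if necessary, assume that $\tau\ge0$. By taking $C$ large, we may also assume that $\varepsilon$ is below any given absolute constant.

Suppose first that $\tau\le3000$. Then $Y$ is distributed as $L+U$ reweighted by $\rho(y)/\rho(0)$, and

$$|\rho(y)/\rho(0)-1|\le\varepsilon|y|e^{\varepsilon|y|}.$$

The density of $L+U$ is $O(e^{-|y|})$, uniformly for these $\tau$. The reweighting therefore changes the integrals of $1$, $y$, $y^2$ and $J(y)$ by $O(\varepsilon)$. Lemma 5.2 gives $\mathrm{Var}(Y)\ge\mathbb EJ(Y)-O(\varepsilon)$, which suffices because $J\ge1$.

Now suppose that $\tau>3000$, and put $r=\min(\tau,1/\varepsilon)$. The hypothesis on $\tau$ gives $r^2\ge3000\tau$. Let $\rho^*$ be the maximum of $\rho$ on $[0,\tau]$, and let $d(y)$ be the distance from $y$ to that interval.

On $[0,\tau]$ we have $w_\tau\ge1/4$, and on some subinterval of length $r$ we have $\rho\ge\rho^*/e$. Thus $\int\rho w_\tau\ge r\rho^*/11$. Everywhere, $w_\tau\le e^{-d}$ and $\rho\le\rho^*e^{d/2}$. So the density of $Y$ is at most $(11/r)e^{-d(y)/2}$.

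A density bounded by $b$ has variance at least $1/(12b^2)$, so

$$\mathrm{Var}(Y)\ge r^2/1452\ge2\tau.$$

The same density bound gives $\mathbb E\,d(Y)\le88/r\le1$. Hence $\mathbb EJ(Y)\le3+\tau+1\le2\tau$. ■

**Proof of Theorem 5.1:** Replace $(f,g)$ by $(\beta f,\beta g)$. We may then assume that $\beta=1$ and that $g$ is $\varepsilon$-smooth, where $\varepsilon$ is the original ratio $\phi/\beta$. We may also assume that $C\varepsilon\le1$, since the claim is otherwise trivial. Write $\mu=\mu_1$ and $X\sim\mu$.

Call a prefix $u$ *branching* if both $u0$ and $u1$ extend to members of $\mathcal X$. For such a prefix, put

$$y_u=\log\frac{\mu(u1)}{\mu(u0)},\qquad k_u=\mathrm{Ent}(X\mid u1)-\mathrm{Ent}(X\mid u0).$$

The chain rule gives

$$\mathrm{Ent}(\mu)=\sum_u\mu(u)\,\eta(y_u),\tag{3}$$

where the sum is over branching prefixes.

Next reveal the bits of $X$ in order. Given a prefix $ub$, the conditional expectation of $\log\mu(X)$ is $\log\mu(ub)-\mathrm{Ent}(X\mid ub)$. The two values for $b=1$ and $b=0$ differ by $y_u-k_u$. Martingale increments are orthogonal, so

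$$\mathrm{Var}(\log\mu(X))=\sum_u\mu(u)\,\ell'(y_u)\,(y_u-k_u)^2.\tag{4}$$

We compare (3) and (4) term by term. Fix $i$, condition on all scores except $g_i$, and consider the branching prefixes $u$ of length $i-1$. Once $X_i$ is given, the distribution of $X$ does not depend on $g_i$. In particular, neither $k_u$ nor any of

$$\alpha_u=\mu(u\mid X_i=0),\qquad\gamma_u=\mu(u\mid X_i=1),\qquad\tau_u=\log(\gamma_u/\alpha_u)$$

depends on $g_i$.

The marginal log-odds $z$ of $X_i$ equals $g_i$ plus a constant, and $y_u=z+\tau_u$. So $y_u$ has a conditional density $\rho$ whose logarithm is $\varepsilon$-Lipschitz. Moreover,

$$\mu(u)\,\ell'(y_u)=\mu(u0)\,\ell(y_u)=\alpha_u\,\ell(-z)\,\ell(y_u)=\alpha_u\,w_{\tau_u}(y_u).$$

Averaging over $g_i$, the terms of $u$ in (3) and (4) are therefore

$$\alpha_u\int\rho(y)w_{\tau_u}(y)J(y)\,dy\qquad\text{and}\qquad\alpha_u\int\rho(y)w_{\tau_u}(y)(y-k_u)^2\,dy.$$

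Put $\tau_0=1/(3000\varepsilon^2)$. A second moment about any point is at least the variance. So if $|\tau_u|\le\tau_0$, Lemma 5.3 shows that the second expression is at least $1-C\varepsilon$ times the first.

The remaining prefixes carry very little entropy. Using $\log(1+x)\le\sqrt x$, we have, for every value of $g_i$,

$$\mu(u)\,\eta(y_u)\le2\sqrt{\mu(u0)\mu(u1)}\le\sqrt{\alpha_u\gamma_u}\le e^{-|\tau_u|/2}(\alpha_u+\gamma_u).$$

The $\alpha_u$ sum to at most $1$, as do the $\gamma_u$. So the prefixes of length $i-1$ with $|\tau_u|>\tau_0$ contribute at most $2e^{-\tau_0/2}$ to (3). Their terms in (4) are nonnegative.

Averaging over the other scores and summing over $i$ proves the theorem, with $c=1/6000$. ■

The leading coefficient is best possible. For $\mathcal X=\{0,1\}$, equation (2) shows that $V(\beta)/S(\beta)\to1$ as $\beta\to\infty$.

## 6 A Trade-off Between Entropy and Temperature

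We continue with arbitrary $\mathcal X$ and $f$, and with $\phi$-smooth $g$, where $\phi\ge1$. Define the *deficit* $\mathrm{def}(x)=\max F-F(x)$, and let

$$R_\beta=\sum_{x\in\mathcal X}e^{-\beta\,\mathrm{def}(x)},\qquad H_\infty=\log R_1,\qquad K(\Delta)=\#\{x:\mathrm{def}(x)\le\Delta\}.$$

Here $H_\infty$ is the min-entropy of $\mu_1$, and $K(\Delta)$ counts the near-ties. For every $\beta>0$,

$$\log K(\Delta)\le\beta\Delta+\log R_\beta.\tag{5}$$

Taking $\beta=1$ gives the familiar bound $\Delta+H_\infty$. We will do better by cooling.

**Lemma 6.1** *Let $\beta_0=C_1\phi\sqrt{\log(2m)}$, where $C_1$ is a sufficiently large absolute constant. For all $\beta\ge\beta_0$,*

$$\mathbb E\log R_\beta\le S(\beta)\le\frac{4\beta_0}{\beta}\,(\mathbb EH_\infty+1).$$

**Proof:** The first inequality follows from

$$\mathrm{Ent}(\mu_\beta)=\log R_\beta+\beta\,\mathbb E_{\mu_\beta}\mathrm{def}.\tag{6}$$

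For the second, direct differentiation gives $\beta S'(\beta)=-V(\beta)$. We may differentiate under the expectation because the varentropy is bounded by a function of $m$ alone. By Theorem 5.1,

$$(\beta S)'=S-V\le\frac{C\phi}{\beta^2}(\beta S)+2m\,e^{-c\beta^2/\phi^2}.$$

Choose $C_1$ so that $\beta_0\ge2$, that $e^{C\phi/\beta_0}\le2$, and that the last term has integral at most $\beta_0$ over $[\beta_0,\infty)$. Multiplying by the integrating factor $e^{C\phi/\beta}$ and integrating, we obtain

$$\beta S(\beta)\le2\beta_0S(\beta_0)+2\beta_0.$$

Since $S$ is non-increasing, it remains to show that $\mathrm{Ent}(\mu_2)\le2H_\infty$. Let $a=\mathbb E_{\mu_2}\mathrm{def}$. By (6), and because entropy is at most cross-entropy,

$$2a\le\mathrm{Ent}(\mu_2)\le\mathbb E_{\mu_2}[-\log\mu_1]=H_\infty+a.$$

So $a\le H_\infty$, and the claim follows. ■

This compares two averages. For the algorithm we need to compare the two quantities on the same instance. We can do so because Lemma 6.1 holds for *every* smooth distribution, including one that we tilt towards the bad instances. Set

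$$\Lambda=\lceil12\beta_0\rceil=O\big(\phi\sqrt{\log(2m)}\big).$$

**Lemma 6.2** *For each $\beta\ge\Lambda$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$\log R_\beta\le\frac\Lambda\beta(H_\infty+1)+\beta t.$$

**Proof:** Define the bounded function

$$\psi(g)=\frac\phi\beta\Big(\log R_\beta-\frac\Lambda\beta(H_\infty+1)\Big).$$

Both $\log\sum_xe^{\beta F(x)}$ and $\beta\max F$ are non-decreasing and $\beta$-Lipschitz in each $g_i$. Their difference, $\log R_\beta$, is thus $\beta$-Lipschitz in each $g_i$. In particular $H_\infty$ is $1$-Lipschitz. It follows that $\psi$ is $2\phi$-Lipschitz for the $\ell_1$ norm.

The density proportional to $De^{\psi}$ is therefore $3\phi$-smooth. Write $\tilde{\mathbb E}$ for its expectation. Lemma 6.1, applied with $3\phi$ in place of $\phi$, gives $\tilde{\mathbb E}\psi\le0$. By Jensen's inequality,

$$\frac1{\mathbb Ee^{\psi}}=\tilde{\mathbb E}e^{-\psi}\ge e^{-\tilde{\mathbb E}\psi}\ge1.$$

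Markov's inequality now gives $\Pr[\psi>t]\le e^{-t}$. The lemma follows because $\phi\ge1$. ■

**Theorem 6.3** *Let $\mathcal X$ and $f$ be arbitrary, let $g$ be $\phi$-smooth with $\phi\ge1$, and let $t\ge1$. With probability at least $1-me^{-t}$, for all $\Delta\ge0$,*

$$\log K(\Delta)\le\Delta+3\sqrt{\Lambda\,(H_\infty+1)(\Delta+t)}.$$

**Proof:** With the stated probability, the bound of Lemma 6.2 holds for all of $\beta=\Lambda,2\Lambda,\dots,m\Lambda$. Put

$$\beta^*=\sqrt{\Lambda(H_\infty+1)/(\Delta+t)}.$$

If $\beta^*<\Lambda$, then $H_\infty+1\le\sqrt{\Lambda(H_\infty+1)(\Delta+t)}$, and (5) with $\beta=1$ suffices.

Otherwise take $\beta=\Lambda\lfloor\beta^*/\Lambda\rfloor$, which lies between $\beta^*/2$ and $\beta^*$. It is one of the values above, because $H_\infty\le m$. Then (5) gives

$$\log K(\Delta)\le\beta(\Delta+t)+\frac\Lambda\beta(H_\infty+1)\le3\sqrt{\Lambda(H_\infty+1)(\Delta+t)}.\qquad■$$

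A bound on the density would not be enough here. Let $x$ choose one element from each of $k$ groups of size $k^2$, let $f=0$, and let the scores be independent and uniform on $[0,1]$. Then $H_\infty\le2k\log k$. With probability tending to one, every group has at least $k/2$ scores above $1-1/k$, and so $K(1)\ge(k/2)^k$. In this example $\log K(1)$ is a constant fraction of the entropy.

We can now return to the lists of Section 4.

**Lemma 6.4** *Under the hypotheses of Theorem 3.1, the following holds with probability at least $1-1/N$. Every list computed by the search has size at most*

$$\exp\!\Big(O\big(\sqrt{\phi\,(H+\log^2N)}\,\log^{5/4}N\big)\Big).$$

**Proof:** Apply Theorem 6.3 to each item with $t=5\log N$. The total failure probability is at most $2N^2\cdot N\cdot N^{-5}\le1/N$.

The list $\mathcal L_I$ has at most $K(\Delta_I)$ members, and $\Delta_I\le3\log^2N$. If the list is nonempty in round $h$, then $M_I\ge e^{-\Delta_I}2^{-h}W_I$. By Lemma 4.2, the min-entropy of that item is therefore

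$$\log(W_I/M_I)\le h\log2+\Delta_I\le H+1+\Delta_I.$$

Substitute these bounds and $\Lambda=O(\phi\sqrt{\log N})$ into Theorem 6.3. ■

This completes the proof of Theorem 3.1. The result survives rounding. If each score is moved by at most $1/m$, then all normalized weights $e^{F(x)}$ change by a factor of at most $e$. This changes deficits and min-entropies by at most $2$, so the same running time holds for the rounded instance.

## 7 Drawing Sentences from the Grammar

Suppose that words are continuous observations, as they are in speech. Call a lexicon *$\phi$-smooth* if every tag is admissible for every word and if, under each tag, the score vector of the emitted word is $\phi$-smooth.

For example, with $q$ tags, let a word be a probability vector $z$. Let tag $a$ emit $z$ with density $qz_a$ relative to the Dirichlet distribution with all parameters $1/q$. The scores are $\log(z_b/z_1)$, and their density is proportional to $z_a\prod_bz_b^{1/q}$. Its logarithmic derivative in score $b$ is $[a=b]+1/q-2z_b$. This lexicon is therefore $2$-smooth for every $q\ge2$.

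Now draw a tree $t$ with $n$ leaves from $G$, and let $s$ be its yield. Given the tags, the words are independent. The scores thus have a mixture of products of $\phi$-smooth distributions, and so are $\phi$-smooth. Let $H_G(t|s)$ be the total conditional entropy of the tree at this length. Then

$$\mathbb EH\le H_G(\sigma|s)\le H_G(t|s).$$

Theorem 3.1 and Markov's inequality give:

**Theorem 7.1** *Let $G$ have a $\phi$-smooth lexicon, with $\phi\ge1$, and draw a sentence of length $n$ from $G$. For any $\delta>0$, with probability at least $1-\delta-1/N$, MPS is solved exactly in time*

$$N^{O(1)}\exp\!\Big(O\big(\sqrt{\phi H_G(t|s)/\delta}\,\log^{5/4}N\big)\Big).$$

The corresponding bound of Corlett and Penn has the entropy itself in the exponent. We next show that its square root has to remain there.

We assume the randomized ETH. By the sparsification lemma (Impagliazzo et al., 2001), this gives a constant $c_0>0$ such that no bounded-error algorithm decides 3-SAT in time $O(e^{c_0k})$, where $k$ is the number of literal occurrences.

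**Theorem 7.2** *Assume the randomized ETH, and let the grammar be part of the input. There is a constant $c_1>0$ for which the following hold, even for right-linear pCFGs with two tags.*

1. *No algorithm solves MPS with probability at least $2/3$ in time $N^{O(1)}\exp(c_1\sqrt{H\log N})$, even when the sentence is drawn from the grammar and the lexicon is one fixed $2$-smooth lexicon. For each fixed $a>1$, this remains true for instances with $H=O(\log^aN)$.*
2. *Without smoothness, no algorithm solves MPS with probability at least $2/3$ in time $N^{O(1)}\exp(c_1H)$.*

**Proof:** Take a 3-CNF formula with $k$ literal occurrences, listed clause by clause. A vector $y\in\{0,1\}^k$ assigns a value to the variable in each occurrence. Let $\nu$ be a permutation whose cycles are the occurrences of each variable. Call $y$ *good* if it satisfies every clause and $y_j=y_{\nu(j)}$ for all $j$. A good vector exists exactly when the formula is satisfiable.

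Choose a parameter $\kappa$ with $\log k\le\kappa=o(k)$, and a prime $Q>ke^{\kappa+2}$ with $Q=O(ke^\kappa)$. If $y$ violates a clause, put $\mathrm{acc}(y)=0$. Otherwise let $\mathrm{acc}(y)$ be the fraction of $r\in\mathbb F_Q$ for which

$$\sum_{j=1}^k(y_j-y_{\nu(j)})\,r^j=\sum_{j=1}^ky_j\big(r^j-r^{\nu^{-1}(j)}\big)=0.$$

Good vectors have $\mathrm{acc}(y)=1$. All others have $\mathrm{acc}(y)\le k/Q<e^{-\kappa-2}$, since a nonzero polynomial of degree at most $k$ has at most $k$ roots.

Let $b=\lceil20k/\kappa\rceil$ and $n=kb$. Divide a tag sequence $\sigma\in\{0,1\}^n$ into $k$ blocks of length $b$, and let $y_j(\sigma)$ be the parity of block $j$. An acyclic weighted automaton with $O(nQ^2)$ states assigns $\sigma$ the weight $\mathrm{acc}(y(\sigma))$. It chooses $r$ uniformly, and then remembers the position, $r$, the partial sum, the current parity, and whether the current clause is satisfied.

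The total weight is positive, because $r=0$ is always a root and the clauses can be satisfied separately. Normalizing by backward weights gives a right-linear pCFG whose tag distribution is proportional to $\mathrm{acc}(y(\sigma))$. It has $\log N=\Theta(\kappa)$.

The words are numbers $z\in(0,1)$. Tag $1$ emits them with density $2z$, and tag $0$ with density $2(1-z)$. The score is $g=\log(z/(1-z))$. Its density is $2z^2(1-z)$ or $2z(1-z)^2$, and both are $2$-smooth.

Under either tag, $\tanh(|g|/2)=|2z-1|$ is uniform on $[0,1]$. Hence the $|g_i|$ are independent, and in each block

$$\mathbb E\min_i|g_i|=\int_0^\infty\big(1-\tanh(t/2)\big)^b\,dt=\int_0^1\frac{2(1-v)^{b-1}}{1+v}\,dv\le\frac2b.$$

With probability at least $9/10$, the sum of these minima over all blocks is therefore at most $20k/b\le\kappa$.

Suppose that this happens and that the formula is satisfiable. Give every word its more likely tag, and let $W$ be the product of the resulting emission weights. By changing at most the cheapest tag in each block, we can reach any parity vector. So some $\sigma$ with $y(\sigma)$ good has weight at least $e^{-\kappa}W$, before normalization. Every $\sigma$ with $y(\sigma)$ not good has weight less than $e^{-\kappa-2}W$. The most probable tag sequence thus encodes a satisfying assignment. The spare factor $e^2$ makes this true after the rounding described in Section 6 as well.

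Building the grammar and sampling a sentence take time $e^{O(\kappa)}=e^{o(k)}$. Also $H\le n\log2=O(k^2/\kappa)$, so $\sqrt{H\log N}=O(k)$ with an absolute constant. We run the supposed algorithm up to the corresponding time limit and check its answer. For small enough $c_1$, this finds a satisfying assignment with probability greater than $1/2$ in time $O(e^{c_0k})$, which is a contradiction.

Taking $\kappa=\log k$ proves the first statement with $N=n^{O(1)}$. Taking $\kappa=k^{2/(a+1)}$ gives $H=O(\kappa^a)=O(\log^aN)$.

For the second statement, take $\kappa=\log k$ and $b=1$, and make all emission weights equal. The optimum is good whenever a good vector exists, and now $H\le k\log2$. ■

## 8 Other Applications

Section 4 used only the way in which scopes are partitioned. It never required them to be intervals. Theorem 3.1 therefore applies to any chart of that form, and so to MAP inference in sum-product networks over finite domains, provided that they are complete and decomposable and that their unary scores are smooth.

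For some models the original $A^*$ search is enough, once the model has been cooled. Suppose that a model of size $N$ assigns nonnegative weights $P(\sigma)$ to tag sequences, and that:

- $P(\sigma)$ is a fixed function of $\sigma$ times a product of emission weights, whose at most $N$ scores are $\phi$-smooth with $\phi\ge1$, and
- for every integer $\beta\ge1$, the sum of $P(\sigma)^\beta$ over the completions of any prefix can be computed in time $N^{O(\beta)}$.

**Theorem 8.1** *Under these conditions, the most probable sequence can be found exactly, and with probability at least $1-1/N$ this takes time*

$$N^{O(1)}\exp\!\big(O(\sqrt{\phi H}\,\log^{3/4}N)\big).$$

**Proof:** Run $A^*$ on $P^\beta$, using the sum over completions as the heuristic. Every expanded prefix has heuristic value at least $\max P^\beta$. Prefixes of one length have disjoint completions, so at most $R_\beta$ of each length are expanded. The run takes time $N^{O(\beta)}R_\beta$.

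Interleave these runs, giving run $\beta$ a share of the time proportional to $1/\beta^2$. Apply Lemma 6.2 with $t=2\log N$ to $\beta=\Lambda,2\Lambda,\dots,m\Lambda$. With probability at least $1-1/N$, each of these runs finishes within total time

$$\exp\big(O(\beta\log N)+\Lambda(H+1)/\beta\big).$$

If $H+1\ge\Lambda\log N$, choose $\beta$ among these values within a factor of two of $\sqrt{\Lambda(H+1)/\log N}$. Otherwise use the run with $\beta=1$, noting that $H\le\sqrt{\Lambda H\log N}$. Both cases give the stated bound. ■

The second condition holds for hidden Markov models and weighted automata, by taking tensor powers as in Blondel and Nesterov (2005). Negative transition weights are allowed, provided that $P$ itself is nonnegative. It also holds for marginal MAP in graphical models of bounded treewidth, by making $\beta$ copies of the summed variables as in Doucet et al. (2002). For right-linear grammars and constant $\phi$, the exponent in Theorem 8.1 is within a factor $O(\log^{1/4}N)$ of the lower bound in Theorem 7.2.

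## 9 Conclusions

We have determined, up to logarithmic factors in the exponent and assuming the randomized ETH, how the cost of MPS depends on entropy when the grammar is part of the input. The exponent is linear in the entropy in the worst case, and is its square root when the scores are smooth with constant $\phi$. The difference comes from an inequality between entropy and varentropy that places no condition on the model being decoded.

The results are asymptotic, and our constants are large. They also do not cover sentences drawn from a fixed finite vocabulary, where repeated words can produce exact ties. A discrete substitute for smoothness would be the most useful extension. It also remains open whether the additive term in Theorem 5.1 can be removed. Doing so would make Theorem 6.3 independent of the dimension, apart from its failure probability, and would close the remaining gap for right-linear grammars.

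## References

P. W. Anderson, B. I. Halperin, and C. M. Varma. 1972. Anomalous low-temperature thermal properties of glasses and spin glasses. *Philosophical Magazine*, 25(1):1–9.

René Beier and Berthold Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881.

Vincent D. Blondel and Yurii Nesterov. 2005. Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications*, 27(1):256–272.

Sander Borst, Daniel Dadush, Sophie Huiberts, and Samarth Tiwari. 2020. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

Diarmaid Conaty, Denis D. Mauá, and Cassio P. de Campos. 2017. Approximation complexity of maximum a posteriori inference in sum-product networks. arXiv:1703.06045.

Anne Condon. 1993. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3:292–305.

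Eric Corlett and Gerald Penn. 2021. Reanalyzing the Most Probable Sentence problem: A case study in explicating the role of entropy in algorithmic complexity. In *Proceedings of EACL*, pages 3354–3362.

Colin de la Higuera and Jose Oncina. 2013. The most probable string: an algorithmic study. *Journal of Logic and Computation*, 24(2):311–330.

Arnaud Doucet, Simon J. Godsill, and Christian P. Robert. 2002. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 12:77–84.

Matthieu Fradelizi, Mokshay Madiman, and Liyao Wang. 2016. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, pages 45–60.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Jun Mei, Yong Jiang, and Kewei Tu. 2018. Maximum a posteriori inference in sum-product networks. In *Proceedings of AAAI*. arXiv:1708.04846.

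Ketan Mulmuley, Umesh V. Vazirani, and Vijay V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113.

Matthew Shorvon, Frederik Mallmann-Trenn, and David S. Watson. 2026. Probably approximately correct maximum a posteriori inference. arXiv:2601.16083.

Khalil Sima'an. 2002. Computational complexity of probabilistic disambiguation. *Grammars*, 5(2):125–151.

Daniel A. Spielman and Shang-Hua Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463.

Leslie G. Valiant, Sven Skyum, Stuart Berkowitz, and Charles Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4):641–644.
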